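# Counting Primes from Grammars: A Finiteness Test for Substitutable Context-Free Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Clark's strong learning algorithm applies to the substitutable languages that have finitely many prime congruence classes. Some substitutable context-free languages have infinitely many, and the definition gives no way of telling which. We show that this can be decided from any grammar for the language, in time polynomial in its size and thickness. The reason is that the primes are always described by a finite automaton. They have a regular set of unique representatives, and the number of primes containing a string of length at most $m$ is either $\Theta(m^d)$ for an integer $d$, or $2^{\Theta(m)}$. When there are finitely many primes, each contains a string of polynomial length. There may nevertheless be exponentially many, and counting them is #P-hard.

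## 1 Introduction

We give an algorithm that takes a context-free grammar for a substitutable language and decides whether the language has finitely many prime congruence classes. A class is prime if it is not the concatenation of two other classes. Clark (2013) uses the primes as the nonterminals of a canonical grammar, and shows that this grammar can be learned from strings when there are finitely many of them. He writes $\mathcal L_{sc}$ for the resulting family of languages. Our question is therefore whether one can tell which substitutable context-free languages his theorem covers.

The answer cannot be read off the nonterminals of a given grammar. Clark's own example,
$$\{c^iba^ib\mid i>0\}\cup\{c^ide^id\mid i>0\},$$
has a very small grammar, and yet $ba^ib$ lies in a different prime for each $i$. Nor is it enough to list primes until no more appear. We would need to know when to stop, and we will see that even a finite list can be exponentially long.

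We instead construct a polynomial-size finite automaton that accepts only strings from primes, and accepts a finite, nonzero number of strings from each prime. The language is in $\mathcal L_{sc}$ exactly when this automaton accepts a finite set. The same automaton bounds the size of the primes when they are finite in number, and determines their rate of growth when they are not.

### 1.1 Primes in grammatical inference

Clark and Eyraud (2007) showed that all substitutable context-free languages are weakly learnable. Primes were then used for strong learning by Clark (2013). They have since been adapted to the syntactic concept lattice (Clark, 2015), to locally substitutable languages (Coste and Nicolas, 2019), and to congruences refined by a finite monoid (Kuriyama, 2026). Where this work needs the primes to be finite in number, it assumes so. To our knowledge the assumption was not known to be decidable, and no computable bound was known on the number of primes in terms of an arbitrary grammar.

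The closest decidability result is that of Kanazawa and Kappé (2018). They decide congruence and equivalence for a family of grammars that includes ours. The reductions in Section 4 are of the kind they use.

### 1.2 Primes in formal language theory

Testing a single language for primality is an older problem. Czyzowicz et al. (2003) factor a regular prefix code at the states that every accepting path must visit. Bastien et al. (2006) test primality for the languages of simple grammars in polynomial time. Our test for a single class is in the same spirit. The main work here is to treat infinitely many classes at once.

For this we borrow two ideas from group theory. One is to extract geometric information from parse trees (Muller and Schupp, 1983). The other is to compare two strings using a finite set of word differences (Epstein et al., 1992). We have no inverses, so a difference will be a pair of classes. Also, two congruent strings need not advance at the same speed, and as a result the shortest strings of the primes need not form a regular set.

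Section 3 reduces primality to the existence of detours. Section 4 defines a regular set of reduced strings, and Section 5 shows how a finite automaton can find detours for them. The algorithm is given in Section 6 and analysed in Section 7. Section 8 contains the lower bounds. Two subroutines are verified in the appendix.

## 2 Notation

We write $\Sigma$ for a finite ordered alphabet, $\lambda$ for the empty string, and $\prec$ for the length-lexicographic order. The *least* string of a set is least under $\prec$. If $w=a_1\cdots a_m$ then $w[i,j]=a_{i+1}\cdots a_j$. A prefix or suffix is *inner* if it is nonempty and proper. $\mathrm{Sub}(M)$ is the set of nonempty substrings of strings in $M$.

A context is a pair of strings $(l,r)$. We order contexts first by $|lr|$, then by $l$ under $\prec$, and then by $r$ under $\prec$.

Throughout, $L\subseteq\Sigma^+$ is nonempty and uses every letter. For each context put
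$$L_{l,r}=\{u\in\Sigma^+\mid lur\in L\}.$$
We assume that $L$ is *substitutable*, which means that any two of these sets are equal or disjoint.

We write $u\sim v$ if $u=v=\lambda$, or if $u$ and $v$ are nonempty and occur in exactly the same contexts in $L$. This is a congruence on $\Sigma^*$. By a *class* we mean the $\sim$-class $[u]$ of a string $u\in\mathrm{Sub}(L)$. The classes are exactly the nonempty sets $L_{l,r}$. Substitutability gives the following cancellation law.

**(C)** *If $u,v$ are nonempty, $l\sim l'$, $r\sim r'$ and $lur\sim l'vr'\in\mathrm{Sub}(L)$, then $u\sim v$.*

**Definition 1.** *A class is* prime *if it is not equal to $YZ$ for any classes $Y,Z$. The language $L$ is in $\mathcal L_{sc}$ if it has finitely many primes.*

Shortest lengths add under concatenation. So the class of a letter is prime, and every class is a product of primes.

This is Clark's definition, except that we keep $\lambda$ apart. If some nonempty strings have the same contexts as $\lambda$, they form one class $U$, which Clark excludes from the primes. The definitions agree on every other class $X$: an equation $X=UZ$ or $X=ZU$ would force $Z=X$, which is impossible by length. Thus the two sets of primes differ by at most one element, and $\mathcal L_{sc}$ is the same.

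### 2.1 Context-free grammars

Our grammars are trim and have no $\lambda$-productions. We write $\mathcal L(G,A)$ for the set of strings derived from the nonterminal $A$. The *thickness* $t(G)$ is the maximum, over all $A$, of the length of a shortest string in $\mathcal L(G,A)$ (Wakatsuki and Tomita, 1993). The size $\|G\|$ is the number of nonterminals plus the total length of the productions.

Fix a grammar $G$ for $L$. Unless we say otherwise, *polynomial* means polynomial in $n=\|G\|+t(G)$. The usual conversion to Chomsky normal form increases $n$ polynomially, so we assume that $G$ is in this form, with one start symbol $S$.

Let $w_A$ be the least string in $\mathcal L(G,A)$. Let $(l_A,r_A)$ be the least context with $S\Rightarrow^* l_AAr_A$. These have polynomial length and can be found in polynomial time by the standard shortest-derivation algorithms. All strings in $\mathcal L(G,A)$ share a context, so all are congruent to $w_A$.

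The characteristic set of Clark and Eyraud (2007) is
$$\chi(G)=\{l_Aw_Bw_Cr_A\mid A\to BC\}\cup\{l_Aar_A\mid A\to a\}.$$
We put $K=\{\lambda\}\cup\mathrm{Sub}(\chi(G))$, and let $\kappa$ be the greatest length of a string in $K$. The set $K$ has polynomial size and contains $\Sigma$. Every nonempty $q\in K$ has a context in $K\times K$, so we can test $x\sim q$ by parsing.

## 3 Primes and detours

We say that $v$ *avoids* $y$ if no inner prefix of $v$ is congruent to $y$. The first lemma is essentially in Clark (2013).

**Lemma 1.** *A class $X$ is prime if and only if, for every nonempty $y$, some string in $X$ avoids $y$.*

*Proof.* If $X=YZ$ and $y\in Y$, then no string in $X$ avoids $y$. Conversely, suppose every string in $X$ has the form $y'z$ with $y'\sim y$ and $z\neq\lambda$. By (C) these strings $z$ lie in one class $Z$, and then $X=[y]Z$. □

**Lemma 2.** *Let $w=x_1\cdots x_m\in\mathrm{Sub}(L)$, where each $[x_j]$ is prime. Let $y$ be nonempty, with $y\not\sim x_1\cdots x_j$ for $0<j<m$. Then some string in $[w]$ avoids $y$.*

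*Proof.* If $y\notin\mathrm{Sub}(L)$ then $w$ avoids it. Otherwise, for each $j$, the nonempty strings $z$ with $x_1\cdots x_{j-1}z\sim y$ form at most one class, by (C). By Lemma 1 some $x_j'\sim x_j$ avoids all of them. Then $x_1'\cdots x_m'$ avoids $y$. □

**Definition 2.** *A* detour *for $u\in\mathrm{Sub}(L)$ is a string $v\sim u$ that avoids every inner prefix of $u$. A string is* simple *if its nonempty prefixes are pairwise incongruent, and so are its nonempty suffixes.*

By Lemma 1, a string with a detour lies in a prime. The next lemma shows that every string in a prime is covered by overlapping substrings that have detours.

**Lemma 3.** *Let $w\in\mathrm{Sub}(L)$.*

*(a) If $[w]$ is prime, then for each $0<i<|w|$ there are $j<i<k$ such that $w[j,k]$ has a detour.*

*(b) If $w$ is simple, and for each $0<i<|w|$ there are $j<i<k$ such that $w[j,k]$ lies in a prime, then $[w]$ is prime.*

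*Proof.* (a) Choose $v\sim w$ avoiding $w[0,i]$. Call $(s,j)$ a meeting if it is $(0,0)$ or $(|v|,|w|)$, or if $v[0,s]$ and $w[0,j]$ are congruent inner prefixes. No meeting has $j=i$. For each $s$ that occurs in a meeting, choose one partner $j(s)$.

These partners start at $0$ and end at $|w|$. So there are consecutive such positions $s<s'$ with $j(s)<i<j(s')$. By (C),
$$v[s,s']\sim w[j(s),j(s')].$$
If these two strings had congruent inner prefixes, there would be a meeting strictly between $s$ and $s'$. Hence the first is a detour for the second.

(b) Let $y$ be a nonempty string that $w$ does not avoid. As $w$ is simple, $y\sim w[0,i]$ for exactly one $i$, and $0<i<|w|$. Take $j<i<k$ as given, and factor $w$ into the block $w[j,k]$ and single letters. By Lemma 2 some string in $[w]$ avoids $y$. Now apply Lemma 1. □

## 4 Reduced strings

We need two subroutines that handle one class at a time. Their proofs are in the appendix.

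**Lemma 4.** *Given $(l,r)$, we can decide whether $L_{l,r}$ is empty, and if it is not, construct a trim grammar for it in Chomsky normal form. The running time and the thickness of this grammar are polynomial in $n+|lr|$.*

**Lemma 5.** *Given $(l,r)$, we can decide whether $L_{l,r}$ is prime in time polynomial in $n+|lr|$.*

**Definition 3.** *A class is* small *if it equals $L_{l,r}$ for some $l,r\in KK$.*

There are polynomially many small classes. Since each nonempty string of $K$ has a context in $K\times K$, we have:

**(S)** *If $p,p',q\in K$, $z\neq\lambda$ and $pzp'\sim q$, then $[z]$ is small.*

In particular, every class that meets $K$ is small. Let $\Pi$ be the set of least strings of those primes that meet $K$. Its elements have length at most $\kappa$.

For each small class take the grammar $H$ of Lemma 4. Each nonterminal $A$ of $H$ generates strings that share a context in $L$, and are therefore congruent. We again write $w_A$ for the least of them. Let $F$ consist of the following strings, taken over all these grammars:

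- $w_Bw_C$, whenever $A\to BC$ is a production and $w_Bw_C\neq w_A$;
- $a$, whenever $A\to a$ is a production and $a\neq w_A$.

**Definition 4.** *A string is* reduced *if it has no substring in $F$. We write $R$ for the set of reduced strings in $\mathrm{Sub}(L)$.*

The total length of $F$ is polynomial. So the reduced strings are accepted by a deterministic automaton $\mathcal A$ of polynomial size (Aho and Corasick, 1975).

**Lemma 6.**

*(a) The least string of every class is reduced.*

*(b) If a substring of a reduced string lies in a small class, then it is the least string of that class.*

*(c) Every string in $R$ is simple.*

*Proof.* (a) Every string in $F$ is congruent to a smaller string, and $\prec$ is preserved by concatenation.

(b) Let $H$ be the grammar of the class. By induction on derivations, the only reduced string that a nonterminal $A$ of $H$ can derive is $w_A$. Apply this to the start symbol.

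(c) Suppose $xa$ and $xae$ are congruent prefixes, where $a\in\Sigma$ and $e\neq\lambda$. Then $ae\sim a$ by (C). This contradicts (b), since $[a]$ is small. Suffixes are symmetric. □

## 5 The structure of congruent strings

Two congruent strings may be long and look quite different. We show that both stay close to their least common context, and hence to each other. Write $x\in[K]$ if $x$ is congruent to an element of $K$. A *piece* is a string congruent to an element of $\Pi$. By Lemma 6(b), a piece that occurs in a reduced string is itself in $\Pi$.

**Definition 5.** *A* left chain *for $(l,u)$ is a sequence of pairs $(l_i,u_i)$ from $(\lambda,\lambda)$ to $(l,u)$, with $l_iu_i\in[K]$ for every $i$. Each step either prepends one letter to $l_i$ or appends one piece to $u_i$.*

*A* right chain *for $(u,r)$ is the mirror image: $u_ir_i\in[K]$, and each step appends a letter to $r_i$ or prepends a piece to $u_i$.*

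**Lemma 7.** *Let $(l,r)$ be the least context of a class $X$. Every $u\in X$ can be written as $u'u''$ so that $(l,u')$ has a left chain and $(u'',r)$ has a right chain.*

*Proof.* Take a parse tree of $lur$ in $G$. If a node labelled $C$ has its yield inside $l$ or inside $r$, then that yield is $w_C$. Otherwise substituting $w_C$ would give a smaller context.

Let $N$ label the lowest nonterminal node whose yield contains the displayed occurrence of $u$. Write this yield as $l''ur''$, where $l=l'l''$ and $r=r''r'$. The pair $(l_Nl'',r''r_N)$ is also a context of $u$, so minimality gives $(l',r')=(l_N,r_N)$.

If $u$ is a letter, then $l''=r''=\lambda$ and $lur\in\chi(G)$. Take $u'=u$ and $u''=\lambda$. Both chains exist because a letter is a piece and every substring of $lur$ is in $K$.

Otherwise the node has children $A$ and $B$, with yields $l''u'$ and $u''r''$, where $u'$ and $u''$ are nonempty. We construct the left chain; the right chain is symmetric.

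First append the first letter of $u'$. Then walk from the node directly above this letter up to the child $A$, extending the chain so that $l_iu_i$ is the yield of the current node. Suppose we move from a node $E$ to its parent $E'$. There are two cases.

- The production is $E'\to CE$. The yield of $C$ lies inside $l$, so it is $w_C$. Prepend its letters one at a time. The resulting strings are congruent to suffixes of $w_Cw_E\in K$.
- The production is $E'\to EC$. The yield $z$ of $C$ lies inside $u'$. Write $[w_C]=P_1\cdots P_k$ as a product of primes. Then $z=z_1\cdots z_k$ and $w_C=y_1\cdots y_k$, with $z_j,y_j\in P_j$. Since $y_j\in K$, each $z_j$ is a piece. Append these pieces one at a time. The resulting strings are congruent to prefixes of $w_Ew_C\in K$.

On reaching $A$, prepend the letters of $l_N$. The resulting strings are congruent to suffixes of $l_Nw_A\in K$. □

It follows that a reduced string is within a constant factor of being shortest.

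**Lemma 8.** *If $u\in R$ and $w\sim u$, then $|u|\le 3\kappa|K|^2|w|$. In particular, each class contains finitely many reduced strings.*

*Proof.* Let $(l,r)$ be the least context of the class. In the left chain for $u$, consider the pairs with a fixed $l_i$ and with $u_i\neq\lambda$. By (C) and Lemma 6(c), the strings $l_iu_i$ are pairwise incongruent, so there are at most $|K|$ of them. The same holds in the right chain, and all the pieces are in $\Pi$. Therefore
$$|u|\le\kappa|K|(|lr|+2).$$

In the left chain for $w$, consider the pairs with a fixed second component $x$. If $l_ix\sim l_jx$ with $i<j$, then replacing the suffix $l_j$ of $l$ by $l_i$ gives a shorter context of $w$. So again there are at most $|K|$ such pairs, and likewise on the right. The two chains contain at least $|lr|+2$ pairs in all, and hence
$$|lr|+2\le|K|(|w|+2)\le 3|K||w|. \qquad\square$$

### 5.1 A two-tape automaton

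We define an automaton $\mathcal T$ that follows the chains of two strings together. It has a *left state* $(p,q)^-$ and a *right state* $(p,q)^+$ for all $p,q\in K$. For $x,y\in\Pi\cup\{\lambda\}$ it has the following transitions.

- **(T1)** $(p,q)^-\xrightarrow{x,y}(p',q')^-$, if $cpx\sim p'$ and $cqy\sim q'$ for some $c\in\Sigma\cup\{\lambda\}$.
- **(T2)** $(p,q)^-\xrightarrow{\lambda,\lambda}(p',q')^+$, if $pp'\in L$ and $qq'\in L$.
- **(T3)** $(p',q')^+\xrightarrow{x,y}(p,q)^+$, if $xpc\sim p'$ and $yqc\sim q'$ for some $c\in\Sigma\cup\{\lambda\}$.

A *run* is a path from $(\lambda,\lambda)^-$ to $(\lambda,\lambda)^+$. It *reads* the pair $(u,v)$ obtained by concatenating its labels. A *moment* of the run is an occurrence of a state on it. At each moment we write $u=u_1u_2$ and $v=v_1v_2$, where $(u_1,v_1)$ is the part already read.

**Lemma 9.**

*(a) At a left state $(p,q)^-$ of a run, there is a string $l$ with $lu_1\sim p$ and $lv_1\sim q$. At a right state $(p,q)^+$, there is a string $r$ with $u_2r\sim p$ and $v_2r\sim q$. The two strings read by a run share a context in $L$.*

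*(b) Let $u\in R$ and $v\sim u$. There is a factorisation $v=z_1\cdots z_m$ and a run that reads $u$ on the first tape, whose nonempty labels on the second tape are $y_1,\dots,y_m$ with $y_j\sim z_j$. If $v$ is reduced, this run reads $(u,v)$.*

*Proof.* (a) For left states use induction from the start of the run, replacing $l$ by $cl$ at each transition. For right states use induction from the end. At the transition (T2) we obtain $lur\sim pp'\in L$ and $lvr\sim qq'\in L$.

(b) Apply Lemma 7 to $u$ and $v$, which have the same least context $(l,r)$. The two left chains prepend the same letters in the same order. Interleave them, performing the prepending steps simultaneously and the appending steps separately. Replace each string of a chain by a congruent element of $K$, and each piece by the congruent element of $\Pi$. This gives a path of transitions (T1).

The right chains, read backwards, give a path of transitions (T3). The two paths are joined by (T2), because $lur$ and $lvr$ are in $L$. The pieces of a reduced string are already in $\Pi$, so they are unchanged. □

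### 5.2 Collisions

To recognise a detour we must compare $v_1$ with every inner prefix of $u$, including those far from the current position. This can be done from the state and the first tape alone.

**Definition 6.** *There is a* collision *at a moment with state $(p,q)^-$ if, for some inner prefix $x$ of $u$ and some $z\in\Sigma^*$, either*
$$x=u_1z\ \text{ and }\ pz\sim q,\qquad\text{or}\qquad u_1=xz\ \text{ and }\ qz\sim p.$$
*There is a collision at a moment with state $(p,q)^+$ if, for some inner suffix $x$ of $u$ and some $z\in\Sigma^*$, either*
$$x=zu_2\ \text{ and }\ zp\sim q,\qquad\text{or}\qquad u_2=zx\ \text{ and }\ zq\sim p.$$

**Lemma 10.** *Consider a moment at which $u$, $v_1$ and $v_2$ are nonempty. There is a collision if and only if $v_1$ is congruent to an inner prefix of $u$.*

*Proof.* Suppose the state is $(p,q)^-$, and take $l$ from Lemma 9(a). Then $q\sim lv_1$, so $q$ is nonempty and lies in $\mathrm{Sub}(L)$. For an inner prefix $x$ of $u$, (C) shows that $x\sim v_1$ if and only if $lx\sim q$.

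If $x=u_1z$, then $lx\sim pz$, so this condition is $pz\sim q$. If $u_1=xz$, then $lxz\sim p\in\mathrm{Sub}(L)$, so by (C) the condition is equivalent to $qz\sim p$.

At a right state, the mirror argument shows that there is a collision if and only if $v_2$ is congruent to an inner suffix of $u$. Now $u\sim v$ by Lemma 9(a). So if $u=xx'$ with both parts nonempty, (C) gives $x\sim v_1$ if and only if $x'\sim v_2$. □

**Definition 7.** *A run is* clean *if $u$ and $v$ are nonempty and there is no collision at any moment at which $v_1$ and $v_2$ are both nonempty. We write $Q$ for the set of reduced strings that are read on the first tape by a clean run.*

**Lemma 11.** *Every string in $Q$ lies in a prime. Every string in $R$ that has a detour is in $Q$.*

*Proof.* Take a clean run for $u$, with nonempty labels $y_1,\dots,y_m\in\Pi$ on the second tape. By Lemma 9(a), $u$ and $y_1\cdots y_m$ lie in one class. Let $y$ be a nonempty string that $u$ does not avoid. By Lemma 10, $y\not\sim y_1\cdots y_j$ for $0<j<m$. Each $[y_j]$ is prime, so by Lemma 2 some string in $[u]$ avoids $y$. Hence $[u]$ is prime.

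Now let $v$ be a detour for $u\in R$, and take the run of Lemma 9(b). At each moment to be checked, the part of the second tape already read is congruent to an inner prefix of $v$. It is therefore congruent to no inner prefix of $u$. By Lemma 10 the run is clean. □

## 6 An algorithm for testing finiteness

Let $W$ be the set of strings $w\in R$ such that, for every $0<i<|w|$, there are $j<i<k$ with $w[j,k]\in Q$. The algorithm builds an automaton for $W$ and looks for a cycle.

**Algorithm 1**

*Data:* a context-free grammar for a substitutable language $L$.

*Result:* an automaton $\mathcal W$, and whether $L\in\mathcal L_{sc}$.

1. Convert the grammar to Chomsky normal form and compute $K$.
2. For each small class, construct its grammar, find its least string and test whether it is prime.
3. Compute $\Pi$ and $F$, and construct $\mathcal A$ and $\mathcal T$.
4. Construct nondeterministic finite automata for $R$ and $Q$.
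5. Combine them into a nondeterministic finite automaton $\mathcal W$ for $W$.
6. Remove $\lambda$-transitions and useless states from $\mathcal W$.
7. Answer that $L\in\mathcal L_{sc}$ if and only if $\mathcal W$ has no cycle.

Steps 4 and 5 are spelled out in Section 7.2.

## 7 Analysis

Our main result is the following.

**Theorem 1.** *Given a context-free grammar for a substitutable language $L$, Algorithm 1 decides whether $L\in\mathcal L_{sc}$ in time polynomial in the size and thickness of the grammar. Every string accepted by $\mathcal W$ lies in a prime. From each prime, $\mathcal W$ accepts the least string and only finitely many others.*

### 7.1 Correctness

**Proposition 1.** *$W$ is the set of reduced strings that lie in primes.*

*Proof.* A string in $W$ is simple by Lemma 6(c), and its covering substrings lie in primes by Lemma 11. So it lies in a prime by Lemma 3(b).

Conversely, let $w$ be reduced and lie in a prime. By Lemma 3(a) it is covered by substrings that have detours. These are in $R$, and so they are in $Q$ by Lemma 11. □

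By Lemma 6(a), $W$ contains the least string of each prime. By Lemma 8 it contains finitely many strings of each. Thus $W$ is finite if and only if there are finitely many primes, and this is what step 7 tests.

### 7.2 Running time

Steps 1 to 3 take polynomial time by Lemmas 4 and 5. Each possible transition of $\mathcal T$ is checked by parsing strings of polynomial length. Steps 6 and 7 are standard.

**Proposition 2.** *Nondeterministic finite automata for $R$, $Q$ and $W$ can be constructed in polynomial time.*

*Proof.* By Lemma 9, $R$ is the set of nonempty reduced strings read on the first tape of $\mathcal T$. So we erase the second tape, spell out the remaining labels letter by letter, take the product with $\mathcal A$, and exclude $\lambda$.

For $Q$ we must also detect collisions. Let $Z_0$ consist of $\lambda$ and the least strings of the small classes. If $u$ is reduced, then every string $z$ that witnesses a collision is in $Z_0$, by (S) and Lemma 6(b). Put
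$$Z=\{\lambda\}\cup\mathrm{Sub}(\Sigma Z_0\Sigma).$$
Let $s$ be the longest suffix of $u_1$ in $Z$, and let $s'$ be the longest prefix of $u_2$ in $Z$. These determine which strings of $Z$ are suffixes of $u_1$ or prefixes of $u_2$. Together with the state, they therefore determine whether there is a collision. The extra letter on each side in the definition of $Z$ serves to test whether $x$ is inner.

The set $Z$ is closed under substrings. So if reading a letter $a$ changes $(s,s')$ to $(\tilde s,\tilde s')$, then:

- $\tilde s$ is the longest suffix of $sa$ in $Z$;
- $s'$ is the longest prefix of $a\tilde s'$ in $Z$.

Also $s=\lambda$ at the start of $u$, and $s'=\lambda$ at its end. These conditions have exactly one solution along $u$. An automaton can guess and check it at the cost of a factor $|Z|^2$ in the number of states.

We add a flag with three values. It records whether no nonempty label has yet been read on the second tape, or some have been read and more will follow, or the last has been read. This too is guessed and checked. We forbid collisions while the flag has its middle value, and accept only with its last value. This gives an automaton for $Q$.

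For $W$, take a minimal family of covering intervals $(j_1,k_1),\dots,(j_m,k_m)$. None contains another, so we may number them with both endpoints increasing. If $j_{h+2}<k_h$, then interval $h+1$ is redundant. Hence the odd-numbered substrings do not overlap one another, and neither do the even-numbered ones.

Two copies of the automaton for $Q$ therefore suffice. Each copy may idle, and may restart after accepting. We run them alongside the automaton for $R$, and require that at every position $0<i<|w|$ at least one copy is strictly inside a substring it is reading. □

This completes the proof of Theorem 1.

### 7.3 The number of primes

We first consider the finite case.

**Theorem 2.** *There is a polynomial $p$ such that, if $L\in\mathcal L_{sc}$, then every prime contains a string of length at most $p(n)$ and there are at most $2^{p(n)}$ primes. One string from each prime can be listed in time polynomial in $n$ and the number of primes.*

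*Proof.* The automaton $\mathcal W$ is acyclic, so each accepted string is shorter than its number of states. This gives both bounds.

Let $N$ be the number of primes. For a state of $\mathcal W$, fix a string $z$ leading from it to acceptance. If incongruent nonempty strings $x,x'$ lead to this state, then $xz$ and $x'z$ lie in different primes, by (C). So at most $N+1$ pairwise incongruent strings lead to any state.

Visit the states in topological order. At each, extend the strings kept at its predecessors and discard congruent duplicates. Finally merge the lists at the accepting states in the same way. By Lemma 9, two strings in $R$ are congruent exactly when $\mathcal T$ reads the pair, which can be tested in polynomial time. □

In the general case, let $\pi_L(m)$ be the number of primes that contain a string of length at most $m$.

We use the following standard fact about a trim deterministic automaton (Szilard et al., 1992; Gawrychowski et al., 2010). If some strongly connected component contains two different simple cycles, then the number of accepted strings of length at most $m$ is $2^{\Theta(m)}$. Otherwise it is $\Theta(m^d)$, where $d$ is the largest number of cyclic components met by one path.

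**Theorem 3.** *For every substitutable context-free language $L$ there is a regular language $C$ consisting of exactly one string from each prime. Either $\pi_L(m)=\Theta(m^d)$ for an integer $d\ge0$, or $\pi_L(m)=2^{\Theta(m)}$. An automaton for $C$, the alternative that holds, and the value of $d$ are computable from any grammar for $L$.*

*Proof.* We select representatives by dictionary order, a familiar device for rational equivalence relations (see Johnson, 1985). Let $C$ contain the first, in that order, of the finitely many reduced strings in each prime.

By Lemma 6(c), no reduced string of a prime is a proper prefix of another in the same prime. So by (C), a string $w\in W$ is outside $C$ exactly when $w=xay$ and there is a reduced string $xby'$, where $b\prec a$ are letters and $by'\sim ay$.

For a state $s$ of $\mathcal A$, let $I_s$ be the set of strings leading to $s$. Let $J_s$ be the set of strings $ay$ such that $\mathcal T$ reads some pair $(ay,by')$, with $b\prec a$ and with $by'$ accepted from $s$. Both sets are effectively regular. By Lemma 9,
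$$C=W\setminus\bigcup_s I_sJ_s.$$

Let $\gamma(m)$ count the strings in $C$ of length at most $m$. By Lemma 8,
$$\gamma(m)\le\pi_L(m)\le\gamma(3\kappa|K|^2m).$$
The remaining claims follow from the fact quoted above. □

### 7.4 Positive data

A learner has only strings, but it can still discover whether its target is in $\mathcal L_{sc}$.

**Corollary 1.** *There is an algorithm, running in time polynomial in the total length of a finite sample $D$, that correctly says whether $L\in\mathcal L_{sc}$ whenever $L$ is substitutable and $\chi(G)\subseteq D\subseteq L$ for some grammar $G$ for $L$.*

*Proof.* The weak learner of Clark and Eyraud (2007), in the form given by Clark (2013), constructs in polynomial time a grammar $\hat G(D)$ that generates $L$ under these conditions. Each of its nonterminals derives a substring of the sample, so its thickness is at most the length of the longest example. Run Algorithm 1 on $\hat G(D)$, and answer arbitrarily if it fails or exceeds the time bound of Theorem 1. □

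## 8 Examples

All our examples come from one construction. Let $\Gamma$ be a finite directed multigraph with a root. No edge enters the root, and exactly one edge $e_0$ leaves it, ending at $q_0$. Let $E_1,\dots,E_k$ be sets of edges that contain $e_0$, with $E_1$ the set of all edges.

For each $j$, each non-root vertex $p$, and each edge $e\in E_j$ from $p$ to $q$, take the productions
$$S\to a^j_{e_0}A^j_{q_0}c_{e_0},\qquad A^j_p\to a^j_eA^j_qc_e,\qquad A^j_p\to d^j_p.$$
The lower-case symbols are distinct letters, and we discard useless symbols. This grammar has thickness 3. We also write $A^j_p$ for the language of that nonterminal.

For a path $\sigma=f_1\cdots f_m$, put $a^j(\sigma)=a^j_{f_1}\cdots a^j_{f_m}$ and $c(\sigma)=c_{f_m}\cdots c_{f_1}$. Call $\sigma$ *rooted* if it starts with $e_0$. The sentences are the strings $a^j(\sigma)d^j_qc(\sigma)$, where $\sigma$ is a rooted path in $E_j$ ending at $q$. For a rooted path $\sigma$ ending at $q$, define
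$$X_\sigma=\bigcup_{j\,:\,\sigma\text{ lies in }E_j}a^j(\sigma)A^j_q.$$

**Proposition 3.** *This language $L$ is substitutable. Its primes are the classes of the letters, which are distinct, and the sets $X_\sigma$ for those rooted paths $\sigma$ that lie in at least two of the $E_j$.*

*Proof.* Suppose $L_{l,r}$ is nonempty. A sentence has one $d$-letter, and is determined by that letter together with either side of it. So if $l$ or $r$ contains the $d$-letter, then $L_{l,r}$ consists of a single string, which has no $d$-letter.

Otherwise $l=a^j(\rho)$ and $r=c(\sigma)$, where each of $\rho,\sigma$ is empty or rooted and one is a prefix of the other. Let $q$ be the end of the longer. Then $L_{l,r}$ is:

- $L$, if both paths are empty;
- $X_\sigma$, if only $\rho$ is empty;
- $a^j(\tau)A^j_q$, if $\rho$ is nonempty and $\sigma=\rho\tau$;
- $A^j_qc(\tau)$, if $\rho$ is nonempty and $\rho=\sigma\tau$.

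Given a string in one of these sets, find its longest substring belonging to some $A^j_q$. This substring determines $j$ and $q$. What remains determines the case and the path, since $\tau$ in the third case cannot contain $e_0$. So the sets are equal or disjoint, and $L$ is substitutable.

We have $A^j_q=[d^j_q]$, and the other letters form singleton classes. Longer strings without a $d$-letter form products of these singletons, and $L=X_{e_0}\{c_{e_0}\}$. The last two cases are products when $\tau$ is nonempty. So is $X_\sigma$ when $\sigma$ lies in only one $E_j$.

If $\sigma$ lies in both $E_i$ and $E_j$ with $i\neq j$, then $a^i(\sigma)d^i_q$ is a detour for $a^j(\sigma)d^j_q$. So $X_\sigma$ is prime. □

No nonempty string here has the same contexts as $\lambda$, so these are also exactly the primes in Clark's sense.

### 8.1 Exponentially many primes

Let $k=2$ and $E_2=E_1$. Let $\Gamma_m$ consist of $e_0$ followed by a chain of $m$ pairs of parallel edges. The grammar has size $O(m)$, the language is finite, and there are $2^{m+1}-1$ primes $X_\sigma$. The exponential bound in Theorem 2 is therefore unavoidable.

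This has a consequence for learning. Clark's strong learner creates a nonterminal only for a class that meets $\mathrm{Sub}(D)$. Each sentence contains a string from at most one $X_\sigma$ with $\sigma$ maximal. So that learner needs at least $2^m$ sentences, while $O(m)$ suffice for the weak learner. This is consistent with Clark's polynomial bound, which is measured against the canonical grammar.

### 8.2 Hardness of counting

**Proposition 4.** *Computing the number of primes from a grammar is #P-hard under Turing reductions, even for grammars of thickness 3 that generate finite substitutable languages.*

*Proof.* Counting the satisfying assignments of a formula in disjunctive normal form is #P-hard (Valiant, 1979). Given such a formula in $m$ variables, identify the two edges in the $i$th pair of $\Gamma_m$ with the two values of the $i$th variable. For each term, add a set $E_j$ consisting of $e_0$ and the edges consistent with that term. A maximal rooted path then lies in at least two sets exactly when it is a satisfying assignment.

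Form a second grammar by adding one more edge at the end of the chain and putting it in every $E_j$. For each grammar, subtract the number of letters from the number of primes. By Proposition 3, the two results differ by the number of satisfying assignments. □

### 8.3 Growth rates

Again let $k=2$ and $E_2=E_1$. The shortest strings in $X_\sigma$ have length $|\sigma|+1$. If $e_0$ leads into a chain of $d$ vertices with one loop at each, then $\pi_L(m)=\Theta(m^d)$. If it leads to a vertex with two loops, then $\pi_L(m)=\Theta(2^m)$. So every alternative in Theorem 3 occurs.

### 8.4 Shortest representatives

In the last example, call the two loops $e$ and $f$. Let $\phi$ be the morphism that replaces $a^1_e$ by two new letters $gg'$, replaces $a^2_f$ by two new letters $hh'$, and fixes the other letters.

The language $\phi(L)$ is still substitutable. Contexts containing the $d$-letter give singletons as before. The other contexts give sets $\phi(X)$, $g'\phi(X)$ or $h'\phi(X)$, where $X$ is a class of $L$ whose strings contain a $d$-letter. These sets are equal or disjoint. Each $\phi(X_\sigma)$ is prime, by the same detour.

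The string $\phi(a^1(\sigma))d^1_{q_0}$ is the unique shortest string of its class when $\sigma$ uses $e$ less often than $f$. It is not shortest when $\sigma$ uses $e$ more often than $f$. No finite automaton separates these two cases on the paths $e_0e^if^j$. So the representatives in Theorem 3 cannot in general be chosen to be shortest.

## 9 Discussion

The primes of a language are defined without reference to a grammar, and they can far outnumber the nonterminals of its smallest grammar. Even so, every grammar yields a polynomial-size automaton that describes all of them. This is why finiteness can be tested efficiently although counting is hard.

The input must be promised to generate a substitutable language, since otherwise membership in $\mathcal L_{sc}$ is undecidable. For a context-free $M\subseteq\Sigma^+$, consider $M\cup\Sigma\cup\Sigma^2$. If this is substitutable, then all strings of length one or two are congruent, so it equals $\Sigma^+$. Conversely, $\Sigma^+$ is substitutable and has one prime. A general test would therefore decide universality of context-free grammars.

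Two questions remain. Thickness can be exponential in the size of a grammar, so in terms of size alone Theorem 1 gives exponential time; we do not know whether this can be improved. We have also used cancellation throughout, so the proof does not apply as it stands to the primes of Clark (2015) or Kuriyama (2026).

## Appendix

We verify the two subroutines of Section 4.

*Proof of Lemma 4.* For each nonterminal $A$ of $G$, each suffix $x$ of $l$ and each prefix $y$ of $r$, introduce a nonterminal $A_{x,y}$. The start symbol is $S_{l,r}$. Each production $A\to a$ gives $A_{\lambda,\lambda}\to a$. Each production $A\to BC$ gives:

- $A_{x,y}\to B_{x,\lambda}C_{\lambda,y}$;
- $A_{x,y}\to C_{x'',y}$, whenever $x=x'x''$ with $x'\in\mathcal L(G,B)$;
- $A_{x,y}\to B_{x,y'}$, whenever $y=y'y''$ with $y''\in\mathcal L(G,C)$.

By induction, $A_{x,y}$ generates $\{z\in\Sigma^+\mid xzy\in\mathcal L(G,A)\}$. The three kinds of production correspond to the boundary between $B$ and $C$ falling strictly inside $z$, at or before its start, and at or after its end. So the start symbol generates $L_{l,r}$, and we can test this for emptiness.

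Let $m$ be the number of new nonterminals. Any of them that generates a string has a derivation tree with no nonterminal repeated on a branch. Nodes with $x\neq\lambda$ lie on the leftmost branch, and nodes with $y\neq\lambda$ lie on the rightmost. At most $2m$ subtrees hang off these two branches, and each has a root of the form $A_{\lambda,\lambda}$. Each can be replaced by a tree whose yield has length at most $t(G)$. So the nonterminal generates a string of length at most $2m\,t(G)+2$.

Finally, remove unary productions between nonterminals, and then useless symbols. This does not change the language of any remaining nonterminal. □

*Proof of Lemma 5.* If $L_{l,r}$ is empty it is not a class. Otherwise let $H$ be its grammar from Lemma 4, with start symbol $S_H$. Each nonterminal $A$ of $H$ generates part of a single class, with least string $w_A$. Let $Y$ be the set of inner prefixes of the strings $w_A$. We can compute a context in $L$ of polynomial length for each element of $Y$, and so test congruence with it by parsing.

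Let $E$ be the least set of pairs $(A,y)$, with $y\in Y$, that is closed under two rules.

1. If $A\to a$ is a production, then $(A,y)\in E$.
2. Suppose $A\to BC$ is a production, $w_B\not\sim y$ and $(B,y)\in E$. Suppose also that $(C,z)\in E$ for every $z\in Y$ with $w_Bz\sim y$. Then $(A,y)\in E$.

This set is computable in polynomial time. We claim that $(A,y)\in E$ if and only if some string in $\mathcal L(H,A)$ avoids $y$.

A letter avoids everything. For $u\in\mathcal L(H,B)$ and $v\in\mathcal L(H,C)$, the string $uv$ avoids $y$ exactly when all of the following hold:

- $u$ avoids $y$;
- $w_B\not\sim y$;
- $v$ avoids every nonempty $z$ with $w_Bz\sim y$.

So by induction on derivations, if some string derived from $A$ avoids $y$, then $(A,y)\in E$.

For the converse it suffices to check that rule 2 is sound. By (C), the nonempty strings $z$ with $w_Bz\sim y$ form at most one class. If this class meets $Y$, the premises of the rule supply a suitable $v$. If it does not, or if there is no such class, then $v=w_C$ is suitable. This proves the claim.

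The string $w_{S_H}$ avoids every $y$ that is not congruent to an element of $Y$. Hence, by Lemma 1, $L_{l,r}$ is prime if and only if $(S_H,y)\in E$ for all $y\in Y$. □
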